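# A conditional statistical–computational gap in bias correction of the support vector machine for separable high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the high-dimensional bias of the support vector machine (SVM) can be corrected efficiently when no geometric representation is assumed. We consider two populations that a hyperplane separates with margin one, and whose second moment matrix has eigenvalues satisfying $\sum_s\min(1,\lambda_s^2)\le m$. If computing time is unrestricted, $O(m)$ observations give any fixed error rate, whatever the dimension. We give a polynomial-time bias-corrected SVM that needs $O(m^2)$ observations, and $O(m)$ if the largest eigenvalue or the kurtosis is bounded. Our main result is an unconditional reduction that turns any classifier for these noiseless populations into one that tolerates mislabelled data. It yields worst-case lower bounds under two unproved hardness hypotheses. If continuous learning with errors takes exponential time, then for every polynomial-time classifier there is $c>0$ such that $m^{1+c}$ observations do not keep its error rate bounded away from $1/2$. Under the planted sparse vector hypothesis, this holds for every $c<1/5$. Both bounds extend to the Gaussian kernel with a polynomially large scale parameter.

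**Keywords** Bias correction · Computational lower bound · HDLSS · Large margin · Spiked model

## 1 Introduction

In high-dimension, low-sample-size (HDLSS) data, the many directions of small variance add little to the inner product of two observations but much to the length of each. The diagonal of the Gram matrix is therefore inflated, and classifiers built on that matrix are biased. Let $\Pi_1$ and $\Pi_2$ be two populations on $\mathbb R^d$, and suppose that a new observation is to be assigned to one of them. This paper studies the computational cost of removing the bias.

Hall et al. (2005) described the inflation by a geometric representation, and Chan and Hall (2009) gave scale adjustments for it. Nakayama et al. (2017) proposed a bias-corrected linear SVM. Nakayama et al. (2020) extended this BC-SVM to general kernels. They assumed that the Gram matrix is close to a matrix of rank at most two plus a diagonal matrix with one value $\eta_i$ for each class. The bias then lies in the intercept and can be removed at almost no cost.

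Aoshima and Yata (2019), Chang et al. (2021) and Nakayama (2026) treated spiked covariance models. Tsigler et al. (2025) studied ridge classifiers, including negative regularization, for cluster models. Without distributional assumptions, Sabato et al. (2013) bounded the sample size for margin error minimization in terms of $\min\{r:\sum_{s>r}\lambda_s\le r\}$, where the margin is one. That quantity contains the trace of the noise, which is what bias correction aims to remove.

We ask whether every separable problem admits a correction that is both statistically optimal and computationally cheap. Let $\mathcal P(m)$ be the class of all distributions, in any dimension, that are separable with margin one and satisfy $\sum_s\min(1,\lambda_s^2)\le m$. For a fixed small worst-case error rate on $\mathcal P(m)$, we obtain the following.

| Classifier | Number of observations |
|---|---|
| SVM with any correction of the intercept | no finite number suffices, for $m\ge3$ |
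| best classifier, time unrestricted | of order $m$ |
| polynomial-time SVM of Sect. 2.3 | $O(m^2)$ suffice |
| any polynomial-time classifier, under (C-ii) | $O(m^{1+c})$ do not suffice, for some $c>0$ depending on the classifier |
| any polynomial-time classifier, under (C-iii) | $O(m^{1+c})$ do not suffice, for every $c<1/5$ |

Here (C-ii) and (C-iii) are the hardness hypotheses stated in Sect. 3.2. The last two rows are the main contribution. We do not determine the best exponent for polynomial-time classifiers. Under (C-iii) it lies between $6/5$ and $2$.

Gaps between statistical and computational sample sizes have been found before. Servedio (2000) obtained one for a cryptographically defined class of decision lists, and Berthet and Rigollet (2013) for sparse principal components. For linear classification, Daniely et al. (2013) and Diakonikolas et al. (2023) obtained gaps in the presence of label noise. The class $\mathcal P(m)$ has no label noise and is defined only by a Euclidean margin and second moments. We know of no earlier gap for such a class.

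In Sect. 2, we give the upper bounds. In Sect. 3, we give the reduction and the lower bounds. The proofs are in Sect. 4. Throughout, $C$ denotes a universal constant that may change between occurrences.

## 2 Bias correction without the geometric representation

### 2.1 Setup

Let $(x,t)$ have distribution $P$, where $t=-1$ for $\Pi_1$ and $t=1$ for $\Pi_2$. The training pairs $(x_i,t_i)$, $i=1,\dots,n$, are i.i.d. from $P$. We write $\mathrm{err}$ for the probability of misclassifying a new pair, taken also over the training data and any randomization.

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ be a measurable kernel with a separable feature space $\mathcal H$ and $E\{k(x,x)\}<\infty$. For $f\in\mathcal H$, write $f(x)=\langle f,\phi(x)\rangle$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S=E\{\phi(x)\otimes\phi(x)\}$. For $B>0$ and an integer $m\ge1$, we consider two assumptions.

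**(A-i)** There are $f\in\mathcal H$ with $\|f\|\le B$ and $b\in\mathbb R$ such that $t\{f(x)+b\}\ge1$ almost surely.

**(A-ii)** $\sum_s\min(1,B^4\lambda_s^2)\le m$.

Thus $\mathcal P(m)$ consists of the distributions satisfying both assumptions for the linear kernel with $B=1$. If there are $r$ spikes of any size, (A-ii) holds once $m\ge r+B^4\sum_{s>r}\lambda_s^2$. No bound on the trace is imposed.

### 2.2 Correction of the intercept

Outside the geometric representation, the bias also affects the direction of the SVM.

**Proposition 1** *For every $n\ge2$ there is $P\in\mathcal P(3)$ on which the linear SVM, with a hard margin or any soft-margin parameter, has $\mathrm{err}\ge1/50$ after any change of its intercept.*

### 2.3 Correction by a reference sample

We avoid the diagonal altogether. Let $x_1',\dots,x_N'$ be further independent observations, whose labels are not used. For $n\ge m$, put

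$$
\theta=(m/n)^{1/3},\qquad \tau=(N+1)\theta,
$$

$$
\mathcal F=\Big\{\sum_{j=1}^N\beta_jk(\cdot,x_j')+b:\ \|\beta\|^2\le \frac{B^4}{4\tau},\ b\in\mathbb R\Big\}.
$$

The *reference-sample SVM* (RS-SVM) minimizes $n^{-1}\sum_i\{1-t_iy(x_i)\}_+$ over $y\in\mathcal F$ and classifies by the sign of $y$. Its *ramp version* uses the loss $\ell(a)=\min\{1,(1-a)_+\}$ instead. Both minimizations need only be accurate to within $1/n$. The RS-SVM is a convex program and can be solved in polynomial time. The ramp version is not convex.

Kernel values against unlabelled points were used as features by Balcan et al. (2006). For the removal of the diagonal in spectral methods, see Koltchinskii and Giné (2000) and Abbe et al. (2022).

Let

$$
\Lambda_B=\inf_{\|f\|\le B,\ b\in\mathbb R}E[1-t\{f(x)+b\}]_+ ,
$$

which is zero under (A-i). Let $\zeta\in[1,\infty]$ be the smallest constant in this range such that $E\{f(x)^4\}\le\zeta\,[E\{f(x)^2\}]^2$ for all $f\in\mathcal H$.

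**Theorem 1** *Assume (A-ii) and $n\ge m$. The bound*

$$
\mathrm{err}\le\Lambda_B+C(m/n)^{1/6} \tag{1}
$$

*holds for*

*(i) the ramp version, if $N\ge n$;*

*(ii) the RS-SVM, if $N\ge n\min\{n,\ 1+B^2\lambda_1,\ \zeta\}$.*

**Corollary 1** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathrm{err}\le\varepsilon$ is attainable on all of $\mathcal P(m)$ with $C_\varepsilon m$ observations. It is attainable in polynomial time with $C_\varepsilon m^2$ observations, of which only $C_\varepsilon m$ need labels. With at most $m/2$ observations, every classifier has $\mathrm{err}\ge1/4$ for some $P\in\mathcal P(m)$.*

**Remark 1** For fixed $\theta$, the class $\mathcal F$ approximates the separating function outside an exceptional set of probability $O(m/N)$. The ramp loss is insensitive to that set. The hinge loss may be very large on it, so we take $N$ of order $m^2$ to keep it out of the labelled sample. Section 3 shows that the difficulty is not peculiar to the hinge loss.

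## 3 Computational limits of bias correction

In this section a classifier is a randomized algorithm. Its input consists of $m$, the training data and the new observation. It runs in polynomial time if its running time is polynomial in the length of that input. All observations are counted in $n$, and all may carry labels.

### 3.1 Reduction from classification with outliers

Let $\mathcal Q(m,\rho)$ be the class of distributions $Q$ of $(u,t)\in\mathbb Z^q\times\{-1,1\}$, with $q\le m/2$ and $\|u\|\le m^5$, such that

$$
Q(t\,w^{\mathrm T}u<1)\le\rho\quad\text{for some } w \text{ with }\|w\|\le1/2. \tag{2}
$$

We call a pair with $t\,w^{\mathrm T}u<1$ an *outlier*. Nothing else is assumed about the outliers.

**Theorem 2** *Let $4\le m\le n\le m^2$ and $0<\rho<1$. Suppose that a classifier $\mathcal A$ with $n$ observations has $\mathrm{err}\le\varepsilon$ on $\mathcal P(m)$. Then there is a classifier $\mathcal B$ with $n$ observations such that*

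$$
\mathrm{err}\le\varepsilon+C\,\frac{(1+n\sqrt\rho)\log n}{m}\quad\text{on }\mathcal Q(m,\rho). \tag{3}
$$

*It calls $\mathcal A$ at most once, on integer data whose dimension and entries are polynomial in $m$. Its remaining work takes time polynomial in $m$.*

The construction is as follows. An outlier can be put on the correct side of a hyperplane by giving it a coordinate of its own. Every other observation receives a random noise coordinate of the same size, so the two kinds look alike. Noise coordinates cost almost nothing in (A-ii), whereas each coordinate of an outlier can cost one unit. The outliers must therefore come from a small pool. They then repeat in the sample, and the repetitions would identify them.

We prevent this by letting a few regular observations repeat as well. The frequencies are chosen so that the number of repetitions carries almost no information. For this we use the moment matching of Poisson mixtures developed for support size estimation by Raskhodnikova et al. (2009) and Wu and Yang (2019).

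**Remark 2** In the populations constructed in Sect. 4.4, the whole difficulty lies in the bias. Except with probability $O(m^{-21})$, their Gram matrix equals the Gram matrix of separable data of dimension less than $m$ plus a diagonal matrix. Each diagonal term is $0$ or $m^{12}$. If these terms were disclosed and subtracted, the hard-margin SVM would have $\mathrm{err}=O(m/n)$ by the leave-one-out bound (Vapnik 2000). In Nakayama et al. (2020) the diagonal term is determined by the class. Here it can vary within a class.

### 3.2 Lower bounds

We use two testing problems. In both, $v$ is an unobserved uniformly distributed unit vector in $\mathbb R^p$, and the observations are i.i.d. given $v$. A test *solves* a problem if its power minus its size has a positive lower limit as $p\to\infty$. Real numbers are read to finite precision.

*Continuous learning with errors (CLWE).* One observes pairs $(y,z)$ with $y\sim N_p(0,(2\pi)^{-1}I)$. Under the null hypothesis, $z$ is uniform on $[0,1)$ and independent of $y$. Under the alternative,

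$$
z=2\sqrt p\,v^{\mathrm T}y+\xi \pmod 1,
$$

where $\xi\sim N(0,(2\pi p)^{-1})$ is independent of $y$. A test may draw as many pairs as its running time permits.

*Planted sparse vector.* One observes $\lfloor p^b\rfloor$ vectors $y$. Under the null hypothesis, $y\sim N_p(0,I)$. Under the alternative, $y=zv+(I-vv^{\mathrm T})g$, where $g\sim N_p(0,I)$. The variable $z$ is independent of $g$. It is $N(0,p^a)$ with probability $p^{-a}$ and zero otherwise.

We consider the following conditions.

**(C-i)** No test solves CLWE in time $\exp(p^{2/3})$.

**(C-ii)** For some $c_0>0$, no test solves CLWE in time $\exp(c_0p)$.

**(C-iii)** If $a>0$, $b>1$ and $2a+b<2$, no polynomial-time test solves the planted sparse vector problem.

All three are unproved, and (C-ii) implies (C-i). Bruna et al. (2021) introduced CLWE and gave a quantum reduction to it from worst-case lattice problems. Condition (C-iii) concerns the Bernoulli–Gaussian model of a sparse vector in a random subspace. Mao and Wein (2021) gave evidence from low-degree polynomials for hardness in this range.

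**Theorem 3** *Let $\mathcal A$ be a polynomial-time classifier. Let its sample size $n=n(m)\ge m$ be computable in time polynomial in $\log m$. Then*

$$
\limsup_{m\to\infty}\ \sup_{P\in\mathcal P(m)}\mathrm{err}\ \ge\ 1/2 \tag{4}
$$

*in each of the following cases.*

*(i) (C-i) holds and $n=O[m\exp\{(\log m)^{1/4}\}]$.*

*(ii) (C-ii) holds and $n=O(m^{1+c})$, where $c>0$ is a constant depending only on $c_0$ and the exponent of the running time of $\mathcal A$.*

*(iii) (C-iii) holds and $n=O(m^{1+c})$ for some $c\in(0,1/5)$.*

By Theorem 1, the ramp version has $\mathrm{err}\to0$ uniformly on $\mathcal P(m)$ whenever the total sample size divided by $m$ diverges. Under (C-iii), for example, $m^{1.1}$ observations allow uniformly consistent classification, yet no polynomial-time classifier keeps a fixed advantage over guessing.

Cases (i) and (ii) turn a periodic label into a linear one by passing to monomials. This step is due to Tiegel (2023) and Diakonikolas et al. (2022), who used it for learning with label noise. We give its proof because we need bounds on the margin and the norms. The passage to exactly separable populations is provided by Theorem 2.

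### 3.3 Gaussian kernel

**Corollary 2** *Theorem 3 remains true when $\mathcal P(m)$ is replaced by the class of triples $(P,\gamma,B)$ satisfying (A-i) and (A-ii) for the kernel $\exp(-\|x-x'\|^2/\gamma)$, with $\gamma$ and $B$ given to the classifier. It is enough to allow $d$, $\gamma$ and $B$ up to a fixed polynomial in $m$.*

**Remark 3** These lower bounds concern the worst case over the class. By Theorem 1, there is no gap on subclasses where $B^2\lambda_1$ or $\zeta$ is bounded. We have not tried to reduce the degree of the polynomial that bounds $d$.

## 4 Appendix: proofs

We write $\mathbf e_j$ for the $j$th coordinate vector.

### 4.1 Proof of Proposition 1

Give each class probability $1/2$. Let $x=0$ in $\Pi_1$. In $\Pi_2$, let $x=(u,H\mathbf e_J)$, where $H$ is a large integer and $J$ is uniform on $\{1,\dots,H^4\}$. Independently of $J$, let $u=(2,4)$ with probability $3/4$ and $u=(2,-4)$ otherwise.

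The first coordinate minus one separates the classes with margin one. By interlacing, all but two eigenvalues are at most $H^{-2}$. Hence $P\in\mathcal P(3)$.

Let $\hat q$ be the proportion of $(2,-4)$ among the training observations from $\Pi_2$. Both classes occur with probability at least $1/2$. Given this, $\hat q<3/8$ with probability at least $1/3$, by Markov's inequality. As $H\to\infty$, all the indices $J$, including that of the new observation, are distinct with probability tending to one.

On these events, the dual multipliers $\alpha_i$ of $\Pi_2$ have a positive sum $\alpha_\star$. Subject to that sum and the box constraint, they minimize $H^2\|\alpha\|^2+\|\sum_i\alpha_iu_i\|^2$. Equal multipliers are feasible, so the squared distance from $\alpha/\alpha_\star$ to the uniform weights is at most $20/H^2$.

The score of a new point with $u=(2,-4)$, minus the score of the origin, is therefore $\alpha_\star\{32\hat q-12+o(1)\}<0$. Every intercept misclassifies either these points or the origin. Hence $\mathrm{err}\ge(1/6)(1/8)-o(1)$, which exceeds $1/50$ for large $H$. □

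### 4.2 Proofs of Theorem 1 and Corollary 1

Replacing $k$ by $B^2k$, we may assume $B=1$. Since $\theta\le1$, (A-ii) gives

$$
\sum_s\min(1,\lambda_s^2/\theta^2)\le m/\theta^2=n\theta. \tag{5}
$$

The first lemma uses an exchangeability argument familiar from ridge regression. See Mourtada and Rosasco (2022).

**Lemma 1** *Let $\|f\|\le1$. There are $g=\sum_j\beta_j\phi(x_j')$ with $\|\beta\|^2\le1/(4\tau)$, an element $r\in\mathcal H$ with $\|r\|\le1$, and a set $\mathcal E$, all depending on the data only through the reference sample, such that for an independent $x$*

$$
E\{f(x)-g(x)-r(x)\}^2\le4\theta,\qquad
E\{r(x)^2\,1(x\notin\mathcal E)\}\le\theta,\qquad
\Pr(x\in\mathcal E)\le\frac{2n\theta}{N}.
$$

*Proof* Let $A$ have the eigenvectors of $S$ and eigenvalues $\min(1,\lambda_s/\theta)$. Put $z_j=A^{1/2}\phi(x_j')$, $z_0=A^{1/2}\phi(x)$, and

$$
G_0=\tau I+\sum_{j=1}^Nz_j\otimes z_j,\qquad G=G_0+z_0\otimes z_0.
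$$

Take $\beta_j=\langle z_j,G_0^{-1}f\rangle$ and $r=\tau A^{1/2}G_0^{-1}f$, so that $\|r\|\le1$. Since $a/(a+\tau)^2\le1/(4\tau)$ for $a\ge0$,

$$
\|\beta\|^2\le\frac1{4\tau},\qquad \sum_{j=0}^N\langle z_j,G^{-1}f\rangle^2\le\frac1{4\tau}. \tag{6}
$$

We have $A^{1/2}g=f-\tau G_0^{-1}f$. Thus $\|A^{1/2}g\|\le1$ and

$$
f-g-r=(I-A^{1/2})f-(I-A)g.
$$

Checking each eigenvalue gives $S(I-A^{1/2})^2\preceq\theta I$ and $S(I-A)^2\preceq\theta A$. This proves the first bound.

Let $h_j=\langle z_j,G^{-1}z_j\rangle$ and $\mathcal E=\{x:h_0>1/2\}$. The Sherman–Morrison formula gives

$$
r(x)=\tau\langle z_0,G^{-1}f\rangle/(1-h_0).
$$

By (6) and the exchangeability of $z_0,\dots,z_N$, we obtain $E\{r(x)^21(x\notin\mathcal E)\}\le\tau/(N+1)=\theta$.

Finally, let $Z=G-\tau I$. Then $\sum_{j=0}^Nh_j=\operatorname{tr}(ZG^{-1})$, and $ZG^{-1}$ is bounded above by both $I$ and $Z/\tau$. Also, $E(Z/\tau)=AS/\theta$. Computing the trace in an eigenbasis of $S$, we get

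$$
(N+1)E(h_0)\le\sum_s\min(1,\lambda_s^2/\theta^2).
$$

The last bound follows from (5) and Markov's inequality. □

Let $R(y)$ and $R_n(y)$ be the population and training averages of $\ell\{ty(x)\}$.

**Lemma 2** *It holds that $E\sup_{y\in\mathcal F}\{R(y)-R_n(y)\}\le C\sqrt\theta$.*

*Proof* Let $T$ be the projection onto the eigenspaces of $S$ with eigenvalues at most $\theta$. Put $g_\beta=T\sum_j\beta_j\phi(x_j')$, and let $M$ be the matrix with entries $\langle T\phi(x_j'),ST\phi(x_l')\rangle$. Then

$$
E(\operatorname{tr}M)=N\sum_{\lambda_s\le\theta}\lambda_s^2 .
$$

Let $U\subset\mathbb R^N$ be spanned by the eigenvectors of $M$ with eigenvalues above $\theta\tau$. Let $V$ be the function space spanned by the constants, the eigenvectors of $S$ with $\lambda_s>\theta$, and the $g_\beta$ with $\beta\in U$. Since $\dim U\le\operatorname{tr}M/(\theta\tau)$, (5) gives $E(\dim V)\le1+n\theta\le2n\theta$.

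Condition on the reference sample. Each $y\in\mathcal F$ equals $y_0+g_\beta$ with $y_0\in V$, $\beta\perp U$ and $\|\beta\|^2\le1/(4\tau)$. For these $\beta$, we have $E\{g_\beta(x)^2\}=\beta^{\mathrm T}M\beta\le\theta/4$. Symmetrization and the contraction inequality give

$$
E\sup_\beta\frac1n\sum_{i=1}^n|g_\beta(x_i)|\le\frac{\sqrt\theta}2+C\Big(\frac{\operatorname{tr}M}{\tau n}\Big)^{1/2}.
$$

By (5), the mean of $\operatorname{tr}M/(\tau n)$ over the reference sample is at most $\theta^2$.

Next, $\ell(a)=\int_0^11(a\le s)\,ds$. For each $s$, the sets $\{(x,t):ty_0(x)\le s\}$, $y_0\in V$, have VC dimension at most $\dim V+1$. For a class of VC dimension $D\ge1$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{D/n}$ (Vershynin 2018, Theorem 8.3.23). Hence

$$
E\sup_{y_0\in V}\{R(y_0)-R_n(y_0)\}\le C\sqrt{\dim V/n}.
$$

As $\ell$ is 1-Lipschitz, the lemma follows by adding these bounds and averaging over the reference sample. □

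*Proof of Theorem 1* Let $\hat y$ be the fitted function. By Lemma 2,

$$
\mathrm{err}\le E\{R_n(\hat y)\}+C\sqrt\theta .
$$

Fix $f$ with $\|f\|\le1$ and $b\in\mathbb R$, and let $\Lambda$ be the hinge risk of $f+b$. Take $g$, $r$ and $\mathcal E$ from Lemma 1. The hinge loss of $g+b\in\mathcal F$ at $(x,t)$ is at most

$$
\chi(x,t)=[1-t\{f(x)+b\}]_++|f(x)-g(x)-r(x)|+|r(x)|.
$$

Lemma 1 gives $E\{\chi-|r(x)|1(x\in\mathcal E)\}\le\Lambda+3\sqrt\theta$. Note also that $1/n\le\theta$.

For the ramp version, comparison with $g+b$ yields

$$
E\{R_n(\hat y)\}\le\Lambda+3\sqrt\theta+\Pr(x\in\mathcal E)+1/n .
$$

When $N\ge n$, we have $\Pr(x\in\mathcal E)\le2\theta$.

For the RS-SVM, the same comparison yields

$$
R_n(\hat y)\le\min\Big\{1,\ \frac1n\sum_i\chi(x_i,t_i)+\frac1n\Big\}.
$$

There are three cases.

- If $N\ge n^2$, the probability that some $x_i$ lies in $\mathcal E$ is at most $2\theta$.
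- If $N\ge n(1+\lambda_1)$, we use $E\{r(x)^2\}\le\lambda_1$. The Cauchy–Schwarz inequality gives $E\{|r(x)|1(x\in\mathcal E)\}\le\sqrt{2\theta}$.
- If $N\ge n\zeta$, the conditional probability of $\mathcal E$ given the reference sample is at most $1/(4\zeta)$, except on an event of probability at most $8\theta$. Write $E'$ for the conditional expectation. Off that event, the Cauchy–Schwarz inequality gives $E'(r^21_{\mathcal E})\le E'(r^2)/2$. Hence $E'(r^2)\le2E'(r^21_{\mathcal E^c})$, and the right side has mean at most $2\theta$.

In each case $E\{R_n(\hat y)\}\le\Lambda+C\sqrt\theta$. Taking the infimum over $f$ and $b$ proves (1). □

*Proof of Corollary 1* For the upper bounds, take $n$ to be a large multiple of $m$ and $N=n$ or $N=n^2$.

For the lower bound, let $x$ be uniform on $\{\sqrt m\,\mathbf e_j:j\le m\}$, and fix the labels of these $m$ points by independent fair coins. Every resulting distribution lies in $\mathcal P(m)$. With at most $m/2$ observations, the new point is unseen with probability at least $1/2$. Its label is then independent of the data. □

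### 4.3 A moment matching lemma

**Lemma 3** *Let $L\ge1$ be an integer and $0<\rho<1$. There are finitely supported probability measures $\nu_0$ and $\nu_1$ on $[0,L/12]$ with $\nu_0(\{0\})>0$ and $\nu_1(\{0\})=0$ such that*

$$
\nu_0(\{s>0\})\le4\sqrt\rho,\qquad
\int_{s>0}\frac{\nu_0(ds)}s+\rho\int\frac{\nu_1(ds)}s\le40L\sqrt\rho. \tag{7}
$$

*Moreover, the numbers $\omega_{ij}=\int e^{-s}s^{j-1}(j!)^{-1}\nu_i(ds)$, with $0^0=1$, satisfy*

$$
\sum_{j\ge1}|\omega_{0j}-\omega_{1j}|\le2^{-L}. \tag{8}
$$

*Proof* Put $s_j=j^2/(12L)$ for $j=0,\dots,L$, and $s_*=\sqrt\rho/(12L)$. Let $l_j$ be the value at $s_*$ of the $j$th Lagrange polynomial for the nodes $s_0,\dots,s_L$. Then $F(s_*)=\sum_jl_jF(s_j)$ for every polynomial $F$ of degree at most $L$.

Since $0<s_*<s_1$, we have $l_0>0$. For $j\ge1$,

$$
|l_j|\le\frac{s_*}{s_j}\prod_{1\le i\le L,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{\sqrt\rho}{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2\sqrt\rho}{j^2}.
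$$

Let $Z=\sum_j(l_j)_+=1+\sum_j(-l_j)_+\ge1$, and define

$$
\nu_0=\frac1Z\sum_j(l_j)_+\delta_{s_j},\qquad
\nu_1=\frac1Z\Big\{\delta_{s_*}+\sum_j(-l_j)_+\delta_{s_j}\Big\}.
$$

The first bound in (7) follows from $\sum_j j^{-2}<2$. The left side of the second is at most

$$
\frac\rho{s_*}+\sum_{j\ge1}\frac{|l_j|}{s_j}\le12L\sqrt\rho\,\Big(1+2\sum_{j\ge1}j^{-4}\Big)\le40L\sqrt\rho.
$$

The moments of $\nu_0$ and $\nu_1$ agree up to order $L$. Using $j!\ge(j-1)!$ and expanding $e^{-s}$, we bound the sum in (8) by

$$
\sum_{r>L}\frac{2^r}{r!}\Big|\int s^r\,d(\nu_0-\nu_1)\Big|
\le\sum_{r>L}\frac{(L/6)^r}{r!}\le\sum_{r>L}(e/6)^r\le2^{-L}.\qquad\square
$$

### 4.4 Proof of Theorem 2

Let $Q\in\mathcal Q(m,\rho)$, with $w$ as in (2). Write $Q=Q_0+Q_1$, where $Q_1$ is the restriction of $Q$ to the outliers. Denote the total mass of $Q_i$ by $|Q_i|$. Apply Lemma 3 with $L=\lceil2\log_2n\rceil$, and put $H=m^6$ and $d'=m^{25}$. We call the elements of $\{1,\dots,d'\}$ *levels*.

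Steps 1 to 3 serve only for the analysis. The classifier $\mathcal B$ is defined in Step 4 and does not use $w$.

**Step 1. A random separable population.** Generate triples $(u,t,s)$ with $s>0$ from a Poisson process with mean measure

$$
4n\sum_{i=0}^1Q_i(du,dt)\,\frac{\nu_i(ds)}s.
$$

Call each triple an *atom* of weight $s$, and let $n_a$ be the number of atoms. By (7), $E(n_a)\le160nL\sqrt\rho$. The event $\mathcal G=\{n_a\le m/2-1\}$ therefore satisfies

$$
\Pr(\mathcal G^c)\le640\,nL\sqrt\rho/m. \tag{9}
$$

Let $W$ be $4n\nu_0(\{0\})|Q_0|$ plus the sum of the weights of the atoms. Then $W>0$, $E(W)=4n$ and $\operatorname{Var}(W)\le nL/3$.

A *draw* selects each atom with probability $s/W$ and returns its pair $(u,t)$. With the remaining probability the draw is *diffuse*, and returns a fresh pair from $Q_0/|Q_0|$.

On $\mathcal G$, assign distinct levels to the atoms uniformly at random. Each diffuse draw receives an independent uniform level among the $d'-n_a$ levels not assigned to atoms. Let $P$ be the distribution of $(x,t)$ for one draw, given the atoms and their levels, where

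$$
x=(u,H\mathbf e_J)\in\mathbb Z^{q+d'} \tag{10}
$$

and $J$ is the level of the draw.

We claim that $P\in\mathcal P(m)$. Define $w'\in\mathbb R^{d'}$ by $w_J'=t/m$ if $J$ is the level of an outlier atom with label $t$, and $w'_J=0$ otherwise. Then $\|(w,w')\|^2\le1/4+n_a/m^2\le1$. A regular pair has margin at least one by definition. An outlier has margin at least $H/m-m^5/2\ge1$. This proves (A-i).

The principal submatrix of $S$ on the unassigned levels is a multiple of the identity, with diagonal entries at most $H^2/(d'-n_a)$. By interlacing, all but $q+n_a$ eigenvalues of $S$ obey the same bound. Hence

$$
\sum_s\min(1,\lambda_s^2)\le q+n_a+\frac{H^4}{d'-n_a}\le m,
$$

which is (A-ii).

**Step 2. The error of $\mathcal A$.** Given the atoms, make $n'$ independent draws, where $n'$ is Poisson with mean $W$ and independent of the draws. Since $E(n')=4n$ and $\operatorname{Var}(n')\le4n+nL/3$, Chebyshev's inequality gives

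$$
\Pr(n'\le n)\le L/n. \tag{11}
$$

Draws of the same atom form a *group*. Each diffuse draw forms a group by itself.

Consider the following experiment when $n'>n$. Assign uniformly random distinct levels to the groups that occur among the first $n+1$ draws, and form the vectors (10). Train $\mathcal A$ on draws $2,\dots,n+1$ and let it classify draw 1. Let $\mathcal M$ be the event that $n'>n$ and this classification is wrong.

On $\mathcal G$, compare this assignment of levels with that of Step 1. In Step 1, two diffuse draws among the first $n+1$ share a level with probability at most $n^2/(d'-m)\le2m^{-21}$. Given that none do, the two assignments have the same distribution, by symmetry among the levels.

Under the assignment of Step 1, and given the atoms, their levels and $n'>n$, the first $n+1$ draws are i.i.d. from a member of $\mathcal P(m)$. Therefore

$$
\Pr(\mathcal M)\le\varepsilon+\Pr(\mathcal G^c)+2m^{-21}. \tag{12}
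$$

**Step 3. Group sizes do not identify the outliers.** Given the atoms, their numbers of draws are independent Poisson variables whose means are their weights. The diffuse draws form an independent Poisson process with mean measure $4n\nu_0(\{0\})Q_0$.

Record each nonempty group by its pair $(u,t)$ and its size $j$. By the marking theorem, these records form a Poisson process with mean measure

$$
4n\{\omega_{0j}Q_0(du,dt)+\omega_{1j}Q_1(du,dt)\},\qquad j\ge1. \tag{13}
$$

The mass of $\nu_0$ at zero accounts for the diffuse draws. Given the groups, the draws appear in uniformly random order. The experiment of Step 2 is thus a function of this process and of independent randomization.

Replace (13) by

$$
4n\,\omega_{0j}\,Q(du,dt),\qquad j\ge1. \tag{14}
$$

Two Poisson processes can be coupled to agree except with probability at most the total mass of the absolute difference of their mean measures. By (8), this mass is at most $4n2^{-L}\le4/n$. Hence (11) and (12) hold under (14) with $4/n$ added to their right sides.

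**Step 4. The classifier $\mathcal B$.** Under (14), the law of the group sizes does not involve $Q$. The pairs attached to the groups are i.i.d. from $Q$ and independent of the sizes.

The classifier $\mathcal B$ generates the group sizes and a random order of the draws. If $n'\le n$, or if draw 1 belongs to a group of size greater than one, it guesses. Otherwise, it attaches its new observation to draw 1. It attaches its training pairs, one each, to the at most $n$ groups occurring among draws $2,\dots,n+1$. It then assigns uniformly random distinct levels, forms (10), and returns the answer of $\mathcal A$.

The expected number of draws in groups of size greater than one is

$$
4n\sum_{j\ge2}j\,\omega_{0j}=4n\int(1-e^{-s})\,\nu_0(ds)\le16n\sqrt\rho .
$$

So the probability that $n'>n$ and draw 1 lies in such a group is at most $16\sqrt\rho$. Combining this with (9), (11) and (12), the error rate of $\mathcal B$ is at most

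$$
\varepsilon+\frac{640\,nL\sqrt\rho}m+2m^{-21}+\frac{L+8}n+16\sqrt\rho .
$$

Since $n\ge m$, this gives (3).

For the running time, we may assume $\rho\ge n^{-2}$, which changes only the constant in (3). The measure $\nu_0$ is explicit. All random choices of $\mathcal B$ can be generated in time polynomial in $m$ with total variation error at most $1/m$, and this error is absorbed in (3). □

### 4.5 Proof of Theorem 3

Suppose that (4) fails. Then, for some $\varepsilon<1/2$ and all large $m$, the classifier $\mathcal A$ has $\mathrm{err}\le\varepsilon$ on $\mathcal P(m)$.

In each case we transform the observations of a testing problem into i.i.d. pairs $(u,t)$ with two properties.

- Under the null hypothesis, $t$ is a fair sign independent of $u$.
- Under the alternative, with probability $1-o(1)$ over $v$, the law of $(u,t)$ lies in $\mathcal Q(m,\rho)$, where $m\to\infty$, $n\le m^2$ and

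$$
n\sqrt\rho\,(\log n)/m\to0. \tag{15}
$$

We train the classifier $\mathcal B$ of Theorem 2 on $n$ pairs, and reject the null hypothesis if it classifies one more pair correctly. This test has size $1/2$ and power at least $1-\varepsilon-o(1)$, so it solves the problem. It remains to construct the pairs and bound the running time.

**Cases (i) and (ii).** Let $\alpha\in(0,1)$ satisfy $\alpha^2p\to\infty$, and put

$$
D=\lceil\alpha p\rceil,\qquad m=2\lceil(35p/D)^D\rceil .
$$

Then $\log m=\{1+o(1)\}\,p\alpha\log(35/\alpha)$.

Keep an observation $(y,z)$ if $|\cos2\pi z|\ge2^{-1/2}$, and let $t$ be the sign of $\cos2\pi z$. The probability of keeping it is $1/2$ under the null hypothesis. It tends to $1/2$ under the alternative, where $z$ is a wrapped normal variable with diverging variance. Thus $4(n+1)$ observations supply $n+1$ pairs with probability $1-o(1)$. The exceptional event changes the size and the power by $o(1)$.

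For a multi-index $\iota$ of degree $j\le D$, let

$$
\Phi_\iota(y)=\frac{(4\pi\sqrt p)^j}{j!}\binom j\iota^{1/2}y^\iota ,
$$

where $\binom j\iota$ is the multinomial coefficient. The vector $\Phi(y)$ has $\binom{p+D}D\le(2ep/D)^D\le m/2$ coordinates. If $\|y\|^2\le p$, then

$$
\|\Phi(y)\|\le\sum_{j\le D}\frac{(4\pi p)^j}{j!}\le(4\pi ep/D)^D\le m/2 .
$$

In that case let $u$ be $m^2\Phi(y)$ rounded to an integer vector, with error at most one in each coordinate. Otherwise let $u=0$. Then $\|u\|\le m^5$. Under the null hypothesis, $t$ is a fair sign independent of $u$.

Under the alternative, put $\vartheta=4\pi\sqrt p\,v^{\mathrm T}y$. Let $T_D$ be the Taylor polynomial of the cosine of degree $D$. By the multinomial theorem, $T_D(\vartheta)=w_0^{\mathrm T}\Phi(y)$, where each entry of $w_0$ is $0$ or $\pm\binom j\iota^{1/2}v^\iota$. Hence $\|w_0\|^2\le D+1\le m$.

Suppose that

$$
|\xi|\le1/24,\qquad|\vartheta|\le D/6,\qquad\|y\|^2\le p. \tag{16}
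$$

For a kept observation, $t\cos\vartheta\ge\cos(\pi/4+\pi/12)=1/2$. Also, $|\cos\vartheta-T_D(\vartheta)|\le(e/6)^{D+1}\le1/4$. With $w=w_0/(2\sqrt m)$, we obtain for large $p$

$$
t\,w^{\mathrm T}u\ge m^{3/2}/8-\sqrt m/2\ge1 .
$$

By the normal and chi-squared tail bounds, for large $p$ a kept observation violates (16) with probability at most

$$
3\{2e^{-\pi p/576}+2e^{-\alpha^2p/(576\pi)}+e^{-p}\}\le\rho:=e^{-\alpha^2p/2000}.
$$

So the law of $(u,t)$ lies in $\mathcal Q(m,\rho)$ for every $v$.

When $n\le m^2$, the whole test runs in time at most $m^{a_0}$ for large $p$. Here $a_0$ depends only on the exponent of the running time of $\mathcal A$.

For (i), take $\alpha=p^{-2/5}$. Then $\log m=O(p^{3/5}\log p)$, so the running time is eventually below $\exp(p^{2/3})$. Moreover, $(\log m)^{1/4}=o(p^{1/5})$ and $\rho=\exp(-p^{1/5}/2000)$. Hence (15) holds, contradicting (C-i).

For (ii), fix a rational $\alpha$ so small that $a_0\alpha\log(35/\alpha)<c_0$. The running time is then eventually below $\exp(c_0p)$. Put $c=\alpha/\{5000\log(35/\alpha)\}$. The left side of (15) is at most

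$$
\exp\Big[\alpha^2p\Big\{\frac1{5000}-\frac1{4000}+o(1)\Big\}\Big]\to0,
$$

contradicting (C-ii).

**Case (iii).** Since $c<1/5$, there are rational $a>2c$ and $b>1+c$ with $2a+b<2$. Put $m=2p$. Then $n+1\le p^b$ for large $p$.

Write $y=(\bar y,y_p)$ and $v=(\bar v,v_p)$, and let $t$ be the sign of $y_p$. If $\|\bar y\|\le p$, let $u$ be $p^4\bar y$ rounded to an integer vector. Otherwise let $u=0$. Then $\|u\|\le m^5$. Under the null hypothesis, $t$ is a fair sign independent of $u$.

Under the alternative, $1/p\le|v_p|\le1/2$ with probability $1-o(1)$. Fix such a $v$, and put $w=-\operatorname{sign}(v_p)\,\bar v/2$. When $z=0$, we have $v^{\mathrm T}y=0$, and hence $t\,w^{\mathrm T}\bar y=|v_py_p|/2$. If in addition $|y_p|\ge1/p$ and $\|\bar y\|\le p$, then for large $p$

$$
t\,w^{\mathrm T}u\ge p^2/2-\sqrt p/2\ge1 .
$$

Given $z=0$, the variable $y_p$ is normal with variance at least $3/4$, and $E\|\bar y\|^2\le p$. Each of the two additional requirements therefore fails with probability at most $1/p$. Thus (2) holds with $\rho=3p^{-a}$, and (15) follows from $a>2c$. The test runs in polynomial time, contradicting (C-iii). □

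### 4.6 Proof of Corollary 2

The proof of Theorem 2 uses the accuracy of $\mathcal A$ only on the populations of Step 1. They satisfy $\|x\|^2\le2m^{12}$, and $t\,w_*^{\mathrm T}x\ge1$ for some $w_*$ with $\|w_*\|\le1$.

Take $\gamma=32m^{24}$ and $B^2=2\gamma$. Put $\psi(x)=\exp(-\|x\|^2/\gamma)$, which lies in $[1/2,1]$ on the support. Expanding the exponential gives

$$
B^2k(x,x')=B^2\psi(x)\psi(x')+4\psi(x)\psi(x')\,x^{\mathrm T}x'+k_2(x,x'), \tag{17}
$$

where $k_2$ is a positive semidefinite kernel with $k_2(x,x)\le B^2(2\|x\|^2/\gamma)^2\le1$.

The function $2\psi(x)w_*^{\mathrm T}x$ has norm at most $\sqrt{2\gamma}=B$ for the Gaussian kernel, and has margin at least one. Thus (A-i) holds.

For (A-ii), consider the integral operators of the three terms in (17). The first has rank one. The eigenvalues of the second are at most four times those for the linear kernel. The third has trace at most one. For positive operators $X$ and $Y$, Weyl's inequality gives $\lambda_{2j-1}(X+Y)\le\lambda_j(X)+\lambda_j(Y)$. The sum in (A-ii) is therefore at most $1+4(16m+1)\le70m$.

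These populations thus belong to the Gaussian kernel class with parameter $70m$. The proof of Theorem 3 applies with $n(70m)$ in place of $n(m)$. □
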